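# Singularities and connected components of the fixed-rank core covariance manifold for matrix- and tensor-variate data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A core covariance matrix of a $p_1\times\cdots\times p_k$ random array is a covariance matrix whose mode-wise partial traces agree with those of $I_p$, where $p=p_1\cdots p_k$. For $k=2$ and $p_1/p_2+p_2/p_1<r\le p$, Sung (2025) proved that the rank-$r$ cores form a smooth manifold once the canonically decomposable ones are deleted. We strengthen this theorem and extend it to every order $k$, assuming $2\le r\le p$ and $rp-\sum_j(p_j^2-1)\ge3$. For $k=2$, this is Sung's assumption. The indecomposable cores are dense, and they are exactly the points at which the set of rank-$r$ cores is a topological manifold. The manifold they form is connected unless $(p_1,\dots,p_k;r)$ is castling equivalent to $(2,2;3)$, in which case it has two components. For $k=2$, we also find the exact ranks at which singularities occur, the dimension of the singular set, and the cases in which the manifold is compact.

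**Keywords:** canonical decomposability; castling transform; core covariance matrix; fixed rank; Kronecker-core decomposition; singular locus

## 1. Introduction

The covariance of a matrix- or tensor-valued observation is often modeled as a Kronecker product with one factor per mode. To describe departures from this model, Hoff, McCormack and Zhang [10] wrote a positive definite covariance of a $p_1\times p_2$ random matrix as $K^{1/2}CK^{1/2}$, where $K$ is separable and $C$ is a *core*. The equations that define a core make sense for arrays of any order $k$ (compare [9]). With $p=p_1\cdots p_k$, they read
$$C\succeq0,\qquad \operatorname{tr}_j(C)=(p/p_j)\,I_{p_j}\quad(j=1,\dots,k),\tag{1}$$
where $\operatorname{tr}_j$ traces out every mode but the $j$th.

Factor models for $C$ lead to optimization over the set $\tilde{\mathcal C}^+_{\mathbf p,r}$ of cores of rank $r$, where $\mathbf p=(p_1,\dots,p_k)$. For $k=2$ and $p_1/p_2+p_2/p_1<r\le p$, the main theorem of Sung [17, Section 4.2] shows that the subset $\mathcal C^+_{\mathbf p,r}$ of canonically indecomposable cores is a smooth embedded manifold, and computes its dimension.

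That theorem leaves several questions open. The defining map drops rank at a decomposable core, but this does not imply that the set is singular there. Decomposable tuples of matrices have measure zero, but so do all tuples that give cores, so this does not bound the part that was deleted. It is also not known from [17] whether any two points of $\mathcal C^+_{\mathbf p,r}$ can be joined by a path. We answer these questions for every order $k$, under the assumption
$$2\le r\le p,\qquad \Delta:=rp-1-\sum_{j=1}^k(p_j^2-1)\ge2.\tag{2}$$
When $k=2$, (2) is exactly the assumption of [17]. There are three contributions.

First, we identify the singular set. Under (2), the manifold $\mathcal C^+_{\mathbf p,r}$ is dense in $\tilde{\mathcal C}^+_{\mathbf p,r}$, and $\tilde{\mathcal C}^+_{\mathbf p,r}$ is not even a topological manifold at any decomposable core. Thus no deleted point can be restored. Both conclusions can fail when $\Delta=1$.

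Second, we count components. Under (2), $\mathcal C^+_{\mathbf p,r}$ is connected, except in one class of formats where it has two components. For $k=2$, the exceptions have $r=3$, with $p_1,p_2$ consecutive terms of $2,2,4,10,26,68,\dots$. These two contributions make up Theorem 4.4.

Third, for $k=2$ we make the singular set explicit (Theorem 5.1). With $d=\gcd(p_1,p_2)$, and again under (2), the whole set $\tilde{\mathcal C}^+_{\mathbf p,r}$ is a manifold if and only if
$$d=1\qquad\text{or}\qquad r>p-2(d-1)p/d^2 .$$
Otherwise we compute the codimension of its singular set. We also decide when $\mathcal C^+_{\mathbf p,r}$ is compact. This corrects [17], where compactness is asserted in all cases.

Our tools come from invariant theory, whose link to separable models is due to [1]. Almost sure uniqueness of the Kronecker maximum likelihood estimate (MLE) was settled in [7] for matrices and in [8] for tensors. From [8] we take the quantity $\Delta$ and the reduction by castling transforms [16, 4]. Connectedness needs more than an almost sure statement, namely that the non-stable data have codimension at least two. For $k=2$, that bound and its exception $(2,2;3)$ are due to Reineke and Schröer [14, Proposition 5.2]. Our proof of it is different and covers $k\ge3$, where we know of no earlier version. Codimension estimates have been used to study the topology of complex quiver moduli [18] and of frame spaces [6]. The analogous connectedness theorem for unit norm tight frames is in [5].

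### 1.1. Organization

Section 2 collects background on cores, stability and algebraic geometry. Section 3 counts the components of the set of stable factors. Section 4 proves the main theorem, Section 5 refines it for $k=2$, and Section 6 lists what remains open. The longer proofs are in Appendix A.

### 1.2. Notations

- A *format* is a tuple $(\mathbf p;r)=(p_1,\dots,p_k;r)$ of positive integers. We identify formats that differ by the order of the modes or by modes of size one. A format is *admissible* if $r\ge2$ and $\Delta\ge2$; here $r>p$ is allowed.
- $X=\mathbb R^{p\times r}$, with the Frobenius inner product. Its matrices of rank $\min\{p,r\}$ form $X_*$.
- $\mathcal S^+_{p,r}$ is the manifold of positive semidefinite $p\times p$ matrices of rank $r$, and $\mathcal S^{++}_{\mathbf p}$ is the manifold of separable positive definite matrices.
- $\mathcal O_n$ is the orthogonal group, and $[n]=\{1,\dots,n\}$.
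- $G=\prod_jSL_{p_j}(\mathbb R)$ acts on $X$ by left multiplication with $g_k\otimes\cdots\otimes g_1$.
- The Lie algebra $\mathfrak g$ of $G$ consists of the matrices $\sum_jI\otimes\cdots\otimes U_j\otimes\cdots\otimes I$ with $\operatorname{tr}U_j=0$. Its symmetric and skew-symmetric parts are $\mathfrak s$ and $\mathfrak o$.

Thus $[\mathfrak s,\mathfrak s]\subset\mathfrak o$ and $[\mathfrak s,\mathfrak o]\subset\mathfrak s$. Each element of $G$ has unique polar decompositions $\kappa e^U$ and $e^{U'}\kappa$, with $U,U'\in\mathfrak s$ and $\kappa\in\prod_jSO_{p_j}$.

## 2. Preliminaries

### 2.1. Core covariance matrices

The equations in (1) say that $\operatorname{tr}C=p$ and $C\perp\mathfrak s$. For $A\in X$, let $\mu(A)$ be the orthogonal projection of $AA^\top$ onto $\mathfrak s$, and put
$$\mathcal Z=\mu^{-1}(0)=\{A:\langle UA,A\rangle=0\text{ for all }U\in\mathfrak s\},\qquad \mathcal D=\{A\in\mathcal Z:\|A\|^2=p\}.$$
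The cores of rank at most $r$ are the matrices $AA^\top$ with $A\in\mathcal D$. The adjoint of $d\mu(A)$ is $U\mapsto2UA$, so
$$\operatorname{corank}d\mu(A)=\dim\mathfrak s_A,\qquad \mathfrak s_A:=\{U\in\mathfrak s:UA=0\}.\tag{3}$$

**Definition 2.1.** A nonzero $A\in\mathcal Z$ is *decomposable* if $\mathfrak s_A\ne0$. This depends only on $AA^\top$, so the term also applies to cores. The indecomposable elements of $\tilde{\mathcal C}^+_{\mathbf p,r}$ form the relatively open subset $\mathcal C^+_{\mathbf p,r}$.

For $k=2$, we view the columns of $A$ as matrices $A_1,\dots,A_r\in\mathbb R^{p_1\times p_2}$. Condition (c) below is the canonical decomposability of [17], so the two definitions agree.

**Lemma 2.2.** *For $k=2$ and $A\in\mathcal D$, the following are equivalent.*

(a) *$\mathfrak s_A\neq0$.*

(b) *There are orthogonal $P,Q$ with $PA_iQ^{-1}=A_i'\oplus A_i''$ for all $i$, where $A_i'$ is $a\times b$ and $0<a/p_1=b/p_2<1$.*

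(c) *There is such a block form with $P,Q$ invertible, $0<a<p_1$ and $0<b<p_2$.*

The proofs for Sections 2.1 and 2.2 are in Appendix A.1.

### 2.2. Stable factors

**Definition 2.3.** A nonzero $A\in X$ is *stable* if $g\mapsto\|gA\|$ is a proper function on $G$. The stable matrices form the set $X^{\rm st}$.

This set is semialgebraic, and it is invariant under $G$ and under right multiplication by $GL_r$. Stable matrices have closed $G$-orbits. The next two statements are versions of the real Kempf–Ness theorem [11, 15].

**Lemma 2.4.** (i) *A nonzero $A$ is stable if and only if $\|e^{tU}A\|\to\infty$ as $t\to+\infty$ for every nonzero $U\in\mathfrak s$. The set $X^{\rm st}$ is open.*

(ii) *A nonzero $A\in\mathcal Z$ is stable if and only if it is indecomposable.*

**Proposition 2.5.** *The set $\mathcal D\cap X^{\rm st}$ is a submanifold of $X$ of codimension $1+\dim\mathfrak s$, and it is nonempty if $X^{\rm st}$ is. If $r\le p$, then $\mathcal C^+_{\mathbf p,r}$ is a possibly empty embedded submanifold of $\mathcal S^+_{p,r}$ of dimension*
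$$pr-\binom r2-\sum_{j=1}^k\binom{p_j+1}2+k-1,\tag{4}$$
*and $(K,C)\mapsto K^{1/2}CK^{1/2}$ is a diffeomorphism from $\mathcal S^{++}_{\mathbf p}\times\mathcal C^+_{\mathbf p,r}$ onto*
$$\mathcal S^{\rm st}_{p,r}:=\{AA^\top:A\in X^{\rm st}\cap X_*\}.$$

### 2.3. Algebraic geometry

Write $X_{\mathbb C}$ and $G_{\mathbb C}$ for the complexifications. Let $\pi:X_{\mathbb C}\to Y=\operatorname{Spec}\mathbb C[X_{\mathbb C}]^{G_{\mathbb C}}$ be the quotient map. We use the following standard facts. The first two are in [13, Sections 2–4]. The last two follow from semialgebraic stratification and triviality [3, Chapter 9], together with transversality.

**Lemma 2.6.**

(i) *The map $\pi$ is onto. Each fiber contains a unique closed orbit, and its other orbits have larger dimension. Points with closed orbits have reductive stabilizers.*

(ii) *Since $G_{\mathbb C}$ is connected and semisimple, $\dim Y\ge\dim X-\dim G=\Delta+1$.*

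(iii) *If all nonempty fibers of a semialgebraic map on a set $S$ have dimension at least $e$, then its image has dimension at most $\dim S-e$. Equality holds if they all have dimension $e$.*

(iv) *If $S$ is a closed semialgebraic subset of codimension at least $c$ in a semialgebraic manifold $M$, then $M\setminus S\to M$ induces bijections on $\pi_i$ for $0\le i\le c-2$.*

## 3. Connected components of $X^{\rm st}$

### 3.1. Castling transforms

Fix a mode $j$ of an admissible format, possibly of size one, and let $M=rp/p_j$. Then
$$\Delta=p_j(M-p_j)-\sum_{i\ne j}(p_i^2-1).$$
Hence $M>p_j$, and replacing $p_j$ by $M-p_j$ gives an admissible format with the same $\Delta$. This replacement is a *castling transform*. Two formats are *castling equivalent* if a sequence of such transforms joins them.

We call a format *exceptional* if it is castling equivalent to $(2,2;3)$, and *reduced* if $2p_j^2\le rp$ for all $j$. A transform at a mode with $2p_j^2>rp$ decreases $p_j$. Therefore such transforms lead from any admissible format to a reduced one.

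**Lemma 3.1.** *For admissible formats, castling transforms preserve the density of $X^{\rm st}$ and its number of connected components.*

The proof, in Appendix A.2, is the Grassmannian argument of [16, 8] with orientations retained.

### 3.2. Reduced formats

The following counting inequality is the main step. It is also proved in Appendix A.2.

**Lemma 3.2.** *Let the format be admissible, reduced and different from $(2,2;3)$. Let $t\ge1$, and let $\chi_j:[p_j]\to\mathbb R^t$ be functions with $\sum_i\chi_j(i)=0$ whose values together span $\mathbb R^t$. Call a cell $(i_1,\dots,i_k)$ null if $\sum_j\chi_j(i_j)=0$. Suppose that some probability distribution on the null cells has uniform marginals. Let $N$ be the number of cells that are not null, and let*
$$R=\sum_j\#\{(i,i')\in[p_j]^2:\chi_j(i)\ne\chi_j(i')\}.$$
*Then $rN-R-t\ge2$.*

**Proposition 3.3.** *For a format as in Lemma 3.2, $X\setminus X^{\rm st}$ has codimension at least two.*

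**Proof.** Let $Y_0\subset Y$ be the Zariski closure of the set consisting of $\pi(0)$ and the images of the closed orbits with infinite stabilizer. We first show that
$$\dim Y_0\le\Delta-1.\tag{5}$$

Let $x\ne0$ have a closed orbit and an infinite stabilizer $H$. As $H$ is reductive, it has a maximal torus $T$ of dimension $t\ge1$. Moving $x$ in its orbit, we may assume that $T$ is diagonal. By maximality, $T$ is then the identity component of the diagonal subgroup fixing $x$. It is therefore determined by the set of nonzero rows of $x$, and only finitely many $T$ occur.

Let $\chi_j(i)\in\mathbb Z^t$ be the weights of $T$ on $\mathbb C^{p_j}$. They sum to zero in each mode, and together they span $\mathbb R^t$. The nonzero rows of $x$ are indexed by null cells. Some distribution on these cells has uniform marginals. Otherwise, a separating hyperplane would give a diagonal $U\in\mathfrak s$ that is negative on all of them. Then $e^{sU}x\to0$ as $s\to\infty$, although the orbit is closed. So Lemma 3.2 applies.

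The fixed space $X_{\mathbb C}^T$ has dimension $r(p-N)$, and the centralizer $L$ of $T$ in $G_{\mathbb C}$ has dimension $\dim G-R$. A maximal torus of a connected reductive group is its own centralizer, so $\dim(L\cap H)=t$. Hence $x$ lies in the Zariski-open subset of $X_{\mathbb C}^T$ on which $L$-orbits have dimension at least $\dim L-t$. Since $\pi$ is constant on these orbits, the image of this subset has dimension at most
$$r(p-N)-(\dim G-R-t)=\Delta+1-(rN-R-t)\le\Delta-1 .$$
This proves (5). By Lemma 2.6(ii), $\dim Y_0\le\dim Y-2$.

In particular, $\pi^{-1}(Y_0)\neq X_{\mathbb C}$. Suppose that it has an irreducible component $\{f=0\}$ of codimension one, with $f$ irreducible. The group $G_{\mathbb C}$ is connected and has no nontrivial characters, so $f$ is invariant. As $\pi$ is onto, $Y_0$ contains the hypersurface of $Y$ defined by $f$, a contradiction. Thus $\pi^{-1}(Y_0)$ has complex codimension at least two, and its real points have real codimension at least two.

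Any other $A\in X$ is nonzero and, by Lemma 2.6(i), has a closed complex orbit and a finite stabilizer. Its orbit map is then proper on $G_{\mathbb C}$, and hence on $G$. ∎

**Theorem 3.4.** *For every admissible format, $X^{\rm st}$ is dense in $X$. It is connected if the format is not exceptional. Otherwise it has exactly two components, each invariant under right multiplication by $\mathcal O_3$.*

The density also follows from [8, Theorem 1.5].

**Proof.** By Lemma 3.1, Proposition 3.3 and Lemma 2.6(iv), it remains to check density and count components for $(2,2;3)$.

In that format, $X\setminus X_*$ has codimension two and can be ignored. For $A\in X_*$, let $M\in\mathbb R^4\cong\mathbb R^{2\times2}$ be the cross product of its three columns. By Lemma 2.4, $A$ is not stable exactly when, for some nonzero $U\in\mathfrak s$, every eigenvector of $U$ with positive eigenvalue is a multiple of $M$.

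The eigenvalues of $U$ are $\pm\alpha\pm\beta$ with $\alpha,\beta\ge0$. Exactly one is positive if and only if $\alpha=\beta>0$. Its eigenvector is then a rank-one matrix, and every rank-one matrix occurs in this way. So $A$ is stable if and only if $\det M\ne0$. The map $A\mapsto M$ is a bundle over $\mathbb R^4\setminus\{0\}$ with connected fiber $SL_3(\mathbb R)$. Since $GL_2(\mathbb R)$ is dense and has two components, the same holds for $X^{\rm st}$.

For the invariance, note that every exceptional format has two modes of even size. Indeed, when two sizes are even, every $rp/p_j$ is even, and castling preserves parities. Hence $A\mapsto-A$ is induced by an element of the connected group $G$. As $\mathcal O_3=\{\pm I_3\}\times SO_3$, each component is $\mathcal O_3$-invariant. ∎

**Remark 1.** The proof shows that the decreasing transforms take an exceptional format to $(2,2;3)$, and they create no new modes. Reversing them, the exceptional formats with $k=2$ are $(a_i,a_{i+1};3)$, where $a_0=a_1=2$ and $a_{i+1}=3a_i-a_{i-1}$. An exceptional format with $k=3$ is $(2,2,11;3)$.

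## 4. Smooth manifold $\mathcal C^+_{\mathbf p,r}$

### 4.1. Decomposable cores

We need three ancillary results, proved in Appendix A.3. The first transfers density from $X$ to the null set $\mathcal D$, using the gradient flow method described in [12].

**Proposition 4.1.** *For every admissible format, $\mathcal D\cap X^{\rm st}\cap X_*$ is nonempty and dense in $\mathcal D$.*

The second is a real version of the quadratic normal form of Arms, Marsden and Moncrief [2].

**Lemma 4.2.** *For $A\in\mathcal Z$, let $\mathcal N=(\mathfrak gA)^\perp$ and*
$$\mathcal Q=\{W\in\mathcal N:\langle UW,W\rangle=0\text{ for all }U\in\mathfrak s_A\}.$$
*Then $\mathfrak s_A\mathcal N\subset\mathcal N$. There is a homeomorphism from a neighborhood of the origin in $\mathbb R^{\dim\mathfrak oA}\times\mathcal Q$ onto a neighborhood of $A$ in $\mathcal Z$ that sends the origin to $A$. If it sends $(\Omega,W)$ to $B$, then*
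$$\dim\mathfrak s_B=\dim\{U\in\mathfrak s_A:UW=0\}.\tag{6}$$

The third is a parity obstruction of Borsuk–Ulam type.

**Lemma 4.3.** *Let $e\ge1$ quadratic forms on $\mathbb R^n$ have linearly independent gradients at every nonzero common zero. If the set $\mathcal L$ of common zeros of unit norm is nonempty, then it does not have the mod $2$ homology of a sphere.*

### 4.2. Singular points and connected components

**Theorem 4.4.** *Suppose $2\le r\le p$ and $\Delta\ge2$.*

(i) *The set $\mathcal C^+_{\mathbf p,r}$ is a nonempty smooth embedded submanifold of $\mathcal S^+_{p,r}$ of dimension (4). Its closure among symmetric matrices is the set of all cores of rank at most $r$.*

(ii) *A point of $\tilde{\mathcal C}^+_{\mathbf p,r}$ has a neighborhood in $\tilde{\mathcal C}^+_{\mathbf p,r}$ homeomorphic to a Euclidean space if and only if it belongs to $\mathcal C^+_{\mathbf p,r}$.*

(iii) *The manifold $\mathcal C^+_{\mathbf p,r}$ has exactly two connected components if $(\mathbf p;r)$ is castling equivalent to $(2,2;3)$, and it is connected otherwise.*

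**Proof.** Part (i) and the "if" direction of (ii) follow from Propositions 2.5 and 4.1.

For the other direction, recall that $A\mapsto AA^\top$ makes $X_*$ a principal $\mathcal O_r$-bundle over $\mathcal S^+_{p,r}$. So $\mathcal Z\cap X_*$ is locally homeomorphic to $\mathbb R_+\times\mathcal O_r\times\tilde{\mathcal C}^+_{\mathbf p,r}$. If (ii) fails, some open subset of $\mathcal Z\cap X_*$ is a topological manifold and contains decomposable points. Among these points, choose $A$ with $e=\dim\mathfrak s_A\ge1$ as small as possible.

Apply Lemma 4.2 at $A$. Let $\mathcal N_0$ be the common kernel of $\mathfrak s_A$ in $\mathcal N$, and let $\mathcal N_1$ be its orthogonal complement in $\mathcal N$. Since the elements of $\mathfrak s_A$ are symmetric, $\mathcal N_1$ is invariant and $\mathcal Q=\mathcal N_0\times\mathcal Q_1$, where $\mathcal Q_1=\mathcal Q\cap\mathcal N_1$. If $\mathcal Q_1=\{0\}$, then (6) makes every point of $\mathcal Z$ near $A$ decomposable, contrary to Proposition 4.1. So the set $\mathcal L$ of unit vectors in $\mathcal Q_1$ is nonempty.

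For small nonzero $W\in\mathcal Q_1$, the dimension in (6) is less than $e$. It is therefore zero, by the choice of $A$. By homogeneity, $U\mapsto UW$ is injective on $\mathfrak s_A$ for every nonzero $W\in\mathcal Q_1$. Thus the $e$ quadratic forms on $\mathcal N_1$ given by a basis of $\mathfrak s_A$ satisfy the hypothesis of Lemma 4.3.

Near $A$, the set $\mathcal Z$ is the product of some $\mathbb R^s$ with the cone over $\mathcal L$. Hence
$$H_i(\mathcal Z,\mathcal Z\setminus\{A\};\mathbb F_2)\cong\tilde H_{i-s-1}(\mathcal L;\mathbb F_2).$$
Since $\mathcal Z$ is a manifold near $A$, the set $\mathcal L$ has the mod $2$ homology of a sphere. This contradicts Lemma 4.3 and proves (ii).

For (iii), first let $r=p$. Invertible cores are indecomposable, so $\mathcal C^+_{\mathbf p,p}$ is convex. The format is not exceptional, since exceptional formats have $r=3<4\le p$.

If $r<p$, then $X\setminus X_*$ has codimension $p-r+1\ge2$. Removing it from $X^{\rm st}$ does not change the set of components. By Proposition 2.5,
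$$\mathcal S^{++}_{\mathbf p}\times\mathcal C^+_{\mathbf p,r}\cong(X^{\rm st}\cap X_*)/\mathcal O_r,$$
and $\mathcal S^{++}_{\mathbf p}\cong\mathbb R\times\mathfrak s$ is contractible. Theorem 3.4 completes the proof. ∎

**Example 4.1.** Let $\mathbf p=(2,2)$, and let $J$ be the rotation of the plane by a right angle. The symmetric involution $J\otimes J$ anticommutes with $\mathfrak s$ and commutes with the symmetric matrices orthogonal to $\mathfrak s$. So the cores are the positive semidefinite matrices $C_+\oplus C_-$ of trace $4$, written on its two eigenplanes.

For $r=3$, the rank pairs $(2,1)$ and $(1,2)$ give the two components in (iii).

For $r=2$, we have $\Delta=1$, and the rank pair $(1,1)$ gives an open subset of $\tilde{\mathcal C}^+_{\mathbf p,2}$ that is a three-dimensional manifold. Since (4) equals $2$, all its points are decomposable. Hence neither (i) nor (ii) extends to all formats with $\Delta\ge1$.

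## 5. Geometry of $\tilde{\mathcal C}^+_{\mathbf p,r}$ for matrix-variate data

Throughout this section, $k=2$, $2\le p_1\le p_2$ and $p_1/p_2+p_2/p_1<r\le p$. Put
$$d=\gcd(p_1,p_2),\qquad q=(rp-p_1^2-p_2^2)/d^2 ,$$
so that $q$ is a positive integer. By Theorem 4.4, the singular set of $\tilde{\mathcal C}^+_{\mathbf p,r}$ is $\tilde{\mathcal C}^+_{\mathbf p,r}\setminus\mathcal C^+_{\mathbf p,r}$. The proofs of the next two results are in Appendix A.4.

**Theorem 5.1.** *Under these assumptions, the following hold.*

(i) *The singular set is nonempty if and only if $d>1$ and $r\le p-2(d-1)p/d^2$.*

(ii) *When it is nonempty, its codimension in $\tilde{\mathcal C}^+_{\mathbf p,r}$ is exactly $2(d-1)q-1$.*

(iii) *The manifold $\mathcal C^+_{\mathbf p,r}$ is compact if and only if $d=1$ and $(r-1)p\le p_1^2+p_2^2-2$.*

For instance, the simulations in [17] use $\mathbf p=(16,12)$ and $(18,8)$ with $r=3,5$. The thresholds in (i) are $120$ and $72$. In all four cases there are singular cores, and $\mathcal C^+_{\mathbf p,r}$ is connected but not compact.

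The standard count of subrepresentations (see [14, Section 4]) also gives higher homotopy groups.

**Proposition 5.2.** *Under the same assumptions, let $c=\lceil qd^2(p_2-1)/p_2^2\rceil$. The map that sends a core to its column space induces bijections*
$$\pi_i(\mathcal C^+_{\mathbf p,r})\to\pi_i(\mathrm{Gr}(r,\mathbb R^p))\qquad(0\le i\le c-2).$$
*If $p_1=p_2$, then $c=(r-2)(p_1-1)$.*

## 6. Concluding remarks

Under (2), the indecomposable cores form the largest open subset of $\tilde{\mathcal C}^+_{\mathbf p,r}$ that is a manifold. Since they are dense, a continuous objective has the same infimum over them as over all rank-$r$ cores. Outside the exceptional class, any two of them are joined by a path that meets no singularity.

Three questions are not settled here. We have not treated $r=1$, to which our proof of Lemma 3.2 does not apply. For $k\ge3$, we have no closed formula for the ranks at which singularities occur. Finally, we do not claim that the range in Proposition 5.2 is optimal.

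## Appendix A. Deferred proofs

### A.1. Proofs of the results from Section 2

**Proof of Lemma 2.2.** For orthogonal projections $\Pi_1$ on $\mathbb R^{p_1}$ and $\Pi_2$ on $\mathbb R^{p_2}$, (1) gives
$$\sum_i\|\Pi_1A_i\|^2=p_2\operatorname{rank}\Pi_1,\qquad\sum_i\|A_i\Pi_2\|^2=p_1\operatorname{rank}\Pi_2.\tag{7}$$

Condition (a) says that $U_1A_i=A_iU_2$ for all $i$, where $U_1,U_2$ are symmetric, traceless and not both zero. Take an eigenvalue of a nonzero $U_j$, and let $\Pi_1,\Pi_2$ be the spectral projections of $U_1,U_2$ at this value. Then $\Pi_1A_i=A_i\Pi_2$ and $\Pi_j\ne0,I$. With (7), this gives (b). Clearly (b) implies (c).

Under (c), there are nontrivial splittings $\mathbb R^{p_2}=V_1\oplus V_2$ and $\mathbb R^{p_1}=W_1\oplus W_2$ with $A_iV_l\subset W_l$. For one value of $l$, we have $\dim W_l/p_1\le\dim V_l/p_2$. Let $\Pi_1,\Pi_2$ project orthogonally onto this $W_l$ and $V_l$. Then $A_i\Pi_2=\Pi_1A_i\Pi_2$, and by (7),
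$$\sum_i\|\Pi_1A_i(I-\Pi_2)\|^2=p_2\dim W_l-p_1\dim V_l\le0.$$
Hence $\Pi_1A_i=A_i\Pi_2$, and the two dimension ratios have a common value $\alpha$. The matrices $U_j=\Pi_j-\alpha I$ give (a). ∎

**Proof of Lemma 2.4.** For $U\in\mathfrak s$ with spectral projections $\Pi_\lambda$, set
$$\phi_U(t)=\|e^{tU}A\|^2=\sum_\lambda e^{2\lambda t}\|\Pi_\lambda A\|^2.$$
This function is constant if $UA=0$ and strictly convex otherwise. Also, $\phi_U'(t)=0$ whenever $e^{tU}A\in\mathcal Z$.

Stability implies $\phi_U(t)\to\infty$ for $U\neq0$. Conversely, assume these limits. For each unit $U$, some $t>0$ satisfies $\phi_U(t)>\phi_U(0)+1$. This inequality persists for nearby $U$ and, by convexity, for larger $t$. By compactness, one value $t_0$ works for all unit $U$, and it still works when $A$ is replaced by a nearby matrix. Convexity gives $\phi_U(t)\ge t/t_0$ for $t\ge t_0$. By the polar decomposition, all these matrices are stable. This proves (i).

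For $A\in\mathcal Z$, we have $\phi_U'(0)=0$. So $\phi_U(t)\to\infty$ exactly when $UA\ne0$, which proves (ii). ∎

**Proof of Proposition 2.5.** By (3) and Lemma 2.4, $\mathcal Z^{\rm st}=\mathcal Z\cap X^{\rm st}$ is a submanifold of codimension $\dim\mathfrak s$, with tangent spaces $(\mathfrak sA)^\perp$. It is a cone, so it meets spheres transversally, and $\mathcal Z^{\rm st}\cong\mathbb R_+\times(\mathcal D\cap X^{\rm st})$. For $r\le p$, passing to the base of the principal $\mathcal O_r$-bundle $X_*\to\mathcal S^+_{p,r}$ gives the submanifold $\mathcal C^+_{\mathbf p,r}$ and its dimension (4).

Consider the map $\Phi:\mathfrak s\times\mathcal Z^{\rm st}\to X^{\rm st}$, $\Phi(U,A)=e^UA$, between manifolds of equal dimension.

If $B$ is stable, a minimizer $g$ of $\|gB\|$ satisfies $gB\in\mathcal Z$. Writing $g^{-1}=e^U\kappa$ gives $B=\Phi(U,\kappa gB)$. So $\Phi$ is onto.

If $e^UA=e^{U'}A'$, write $e^{-U'}e^U=\kappa e^W$. Then $A$ and $e^WA$ both lie in $\mathcal Z$, so $\phi_W'(0)=\phi_W'(1)=0$. This forces $WA=0$, hence $W=0$. Uniqueness of the polar decomposition gives $U=U'$. So $\Phi$ is injective.

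Suppose $d\Phi(\dot U,\dot A)=0$. With $g=e^U$, write $g^{-1}\dot g=S+\Omega\in\mathfrak s\oplus\mathfrak o$. Then $SA+(\Omega A+\dot A)=0$. The term in parentheses is tangent to $\mathcal Z^{\rm st}$, hence orthogonal to $SA$. So $S=0$, and the derivative of $gg^\top=e^{2U}$ vanishes. Thus $\dot U=0$ and $\dot A=0$.

Therefore $\Phi$ is a diffeomorphism. It preserves rank and commutes with $\mathcal O_r$. The last claim follows by writing $K^{1/2}=\alpha e^U$ with $\alpha>0$. ∎

### A.2. Proofs of the results from Section 3

**Proof of Lemma 3.1.** Unfold $A$ along mode $j$ into a $p_j\times M$ matrix $B$, and let $\omega\in\bigwedge^{p_j}\mathbb R^M$ be the wedge of its rows. The group $G'=\prod_{i\ne j}SL_{p_i}(\mathbb R)$ acts on $\mathbb R^M$ with determinant one. The arithmetic-geometric mean inequality gives
$$\inf_{g_j\in SL_{p_j}}\|g_jB\|^2=p_j\|\omega\|^{2/p_j},\tag{8}$$
and the infimum is attained if $\omega\ne0$.

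We claim that $A$ is stable if and only if $\omega\ne0$ and $g'\mapsto\|g'\omega\|$ is proper on $G'$. If $A$ is stable, the infimum in (8) is positive, so $\omega\neq0$. A bound on $\|g'\omega\|$ then bounds $\|(g_j,g')A\|$ for a suitable $g_j$, and so confines $g'$ to a compact set. For the converse, a bound on $\|(g_j,g')A\|$ bounds $\|g'\omega\|$ by (8). It therefore confines $g'$ to a compact set, and then also $g_j$, because $B$ has full row rank.

So stability depends only on the oriented row space of $B$. The map from full-rank matrices $B$ to the oriented Grassmannian is a bundle with connected fiber $GL^+_{p_j}(\mathbb R)$. Density and components can thus be read off on that Grassmannian.

The Hodge star is an isometry with $*(g'\omega)=g'^{-\top}(*\omega)$, and $g'\mapsto g'^{-\top}$ is an automorphism of $G'$. Hence the star is a homeomorphism between the oriented Grassmannians of the two formats that matches their stable subsets. ∎

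**Proof of Lemma 3.2.** The number $D=rN-R-t$ is an integer, so it suffices to show $D>1$. Let $Z_j=\chi_j(I_j)$, where the $I_j$ are independent and uniform on $[p_j]$. For a discrete random vector $Z$, put $\rho(Z)=1-\sum_z\Pr(Z=z)^2$, and let $\rho_j=\rho(Z_j)$. Then
$$N=p\Pr\Big(\sum_jZ_j\ne0\Big),\qquad R=\sum_jp_j^2\rho_j.$$
Call mode $j$ *active* if $\chi_j\ne0$, or equivalently if $\chi_j$ is not constant. By hypothesis, the laws of the $Z_j$ have a coupling with sum zero. So at least two modes are active.

*Case 1: exactly two active modes.* Let their sizes be $m\le n$, and put $d=\gcd(m,n)$. By the coupling, one active $Z_j$ has the law of the negative of the other. Its atoms therefore have masses $a_1/d,\dots,a_u/d$ with positive integers $a_l$. The atoms span $\mathbb R^t$ and have mean zero, so $u\ge t+1$. The number $q=(rp-m^2-n^2)/d^2$ is an integer, and it is positive because $rp-m^2-n^2\ge\Delta-1$. We obtain
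$$D=q\sum_{l\ne l'}a_la_{l'}-t\ \ge\ qt(t+1)-t.$$
Thus $D\le1$ forces $q=t=1$, $u=2$ and $a_1=a_2=1$. In that case $d=2$. With $r'=rp/(mn)$, reducedness gives $m\le n\le r'm/2$, and hence
$$4=n(r'm-n)-m^2\ge(r'-2)m^2 .$$
If $r'=2$, then $n=m$ and the middle term is zero. So $r'=3$ and $m=2$, and $n\le3$ is even. Since $r\ge2$ divides $r'$, the format is $(2,2;3)$, which was excluded.

*Case 2: at least three active modes.* Deleting an inactive mode and multiplying $r$ by its size changes neither $rp$ nor $D$. So assume that all modes are active, that $k\ge3$, and that $2\le p_1\le\dots\le p_k$. Put $h=rp/2\ge p_k^2$ and $\bar\rho=\max_{j<k}\rho_j$.

Let $S=Z_1+\dots+Z_{k-1}$. Convolution with a probability distribution does not increase the $\ell^2$ norm, so $\rho(S)\ge\bar\rho$. The inequality $2xy\le x^2+y^2$ gives
$$2\Pr(S+Z_k=0)\le(1-\rho(S))+(1-\rho_k).$$
Consequently $rN\ge h(\bar\rho+\rho_k)$.

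Let $n_j$ be the number of values of $\chi_j$. Each index differs in value from at least $n_j-1$ others, so $1\le n_j-1\le p_j\rho_j$. The values of $\chi_j$ span a space of dimension at most $n_j-1$. By the coupling, the values of $\chi_k$ lie in the span of the values of the other $\chi_j$. Hence $t\le\sum_{j<k}p_j\rho_j$. Together these bounds give
$$D\ge(h-p_k^2)\rho_k+(h-\sigma)\bar\rho,\qquad\sigma=\sum_{j<k}(p_j^2+p_j).\tag{9}$$
Since $\bar\rho\ge1/p_1$, we are done whenever $E:=h-\sigma-p_1>0$.

To find the remaining formats, let $a=p_1$ and $b=p_{k-1}$. We have $h\ge2^{k-3}ab^2$ and $\sigma\le a^2+a+(k-2)(b^2+b)$, so
$$E\ge\psi(a,b)+(k-3)(b^2-b),\qquad\psi(a,b)=ab^2-a^2-2a-b^2-b.$$
The function $\psi$ increases in $b$, and
$$\psi(2,3)=-2,\quad\psi(3,3)=0,\quad\psi(2,4)=4,\quad\psi(3,4)=13,\quad\psi(a,a)=a(a-3)(a+1).$$
Thus $E>0$ if $b\ge4$, or if $b=3$ and $k\ge4$. If $b=k=3$, then $E=3rp_3-20$ for $a=2$, and $E=\frac92rp_3-27$ for $a=3$. If $b=2$, then $E=2^{k-2}rp_k-6k+4$.

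These formulas leave six formats with $E\le0$. For five of them we use (9), noting that $\rho_j=1/2$ if $p_j=2$ and $\rho_j\ge4/9$ if $p_j=3$.

| Format | $h$ | $\sigma$ | Lower bound on $D$ |
|---|---|---|---|
| $(2,2,2;3)$ | 12 | 12 | $4$ |
| $(2,2,3;2)$ | 12 | 12 | $4/3$ |
| $(2,3,3;2)$ | 18 | 18 | $4$ |
| $(3,3,3;2)$ | 27 | 24 | $8$ |
| $(2,2,2,2;2)$ | 16 | 18 | $5$ |

The sixth format is $(2,2,2;2)$. Here $Z_j=\pm z_j$ with $z_j\neq0$. The null sign patterns are closed under negation, and no two of them differ in exactly one place. So there are at most two. Then $N\ge6$, $R=6$ and $t\le2$, giving $D\ge4$. ∎

### A.3. Proofs of the results from Section 4

**Proof of Proposition 4.1.** By Theorem 3.4, $X^{\rm st}\cap X_*$ is dense in $X$. By Proposition 2.5, $\mathcal D$ is nonempty. Fix $A\in\mathcal D$, and let $f=\|\mu\|^2$. Since $\nabla f(B)=4\mu(B)B$, each trajectory of $\dot B=-\nabla f(B)$ stays in one $G$-orbit.

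The Łojasiewicz inequality gives $\|\nabla f\|\ge cf^\theta$ on a closed ball around $A$, for some $c>0$ and $\theta\in(0,1)$. Along a nonconstant trajectory in this ball,
$$-\frac{d}{dt}f^{1-\theta}=(1-\theta)f^{-\theta}\|\nabla f\|^2\ge c(1-\theta)\|\dot B\|.$$
So the trajectory starting at $B$ has length at most $f(B)^{1-\theta}/(c(1-\theta))$ while it stays in the ball. This bound tends to zero as $B\to A$. For $B$ close to $A$, the trajectory therefore stays in the ball and converges to a critical point $B_\infty$. The inequality forces $f(B_\infty)=0$, and $B_\infty\to A$ as $B\to A$.

Take $B\in X^{\rm st}\cap X_*$. Its orbit is closed, so $B_\infty\in GB\subset X^{\rm st}\cap X_*$. Rescaling $B_\infty$ to norm $\sqrt p$ finishes the proof. ∎

**Proof of Lemma 4.2.** For $U\in\mathfrak s_A$ and $V\in\mathfrak g$, we have $UVA=[U,V]A\in\mathfrak gA$. As $U$ is symmetric, it preserves $\mathcal N$. For $S\in\mathfrak s$ and $\Omega\in\mathfrak o$,
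$$2\langle SA,\Omega A\rangle=\langle[S,\Omega]A,A\rangle=0.$$
So $X=\mathfrak oA\oplus\mathfrak sA\oplus\mathcal N$ is an orthogonal decomposition.

Choose complements $\mathfrak o'\subset\mathfrak o$ and $\mathfrak s'\subset\mathfrak s$ to the subspaces that annihilate $A$. Then
$$(\Omega,S,W)\mapsto e^\Omega(A+SA+W)$$
is a local diffeomorphism from $\mathfrak o'\times\mathfrak s'\times\mathcal N$ to $X$ at the origin. Put $B'=A+SA+W$. Since $\mu(e^\Omega B')=e^\Omega\mu(B')e^{-\Omega}$, the set $\mathcal Z$ is given in this chart by
$$\langle UB',B'\rangle=0\qquad(U\in\mathfrak s).$$
At its solutions, this system has the same corank as $d\mu$.

For $U\in\mathfrak s_A$, we have $UA=0$ and $USA=[U,S]A\in\mathfrak oA$. By the orthogonality above,
$$\langle UB',B'\rangle=\langle[U,S]A,\,SA+2W\rangle+\langle UW,W\rangle=\langle UW,W\rangle .$$
These equations do not involve $S$, and they define $\mathcal Q$.

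For $U\in\mathfrak s'$, the derivative of $\langle UB',B'\rangle$ in $S$ at the origin is the nondegenerate form $2\langle UA,SA\rangle$ on $\mathfrak s'$. By the implicit function theorem, these equations determine $S$ as a smooth function of $W$. This gives the homeomorphism.

The derivative in $S$ stays invertible near the origin. So the corank of the whole system equals the corank of the equations defining $\mathcal Q$. Their gradients are $2UW\in\mathcal N$, and (3) gives (6). ∎

**Proof of Lemma 4.3.** At a common zero, the gradients are tangent to the sphere. So $\mathcal L$ is a closed manifold of dimension $l=n-1-e$. The quotient $\bar{\mathcal L}=\mathcal L/\{\pm1\}$ is the transverse zero set of a section of the trivial rank-$e$ bundle on $\mathbb{RP}^{n-1}$. Its mod $2$ class is Poincaré dual to the top Stiefel–Whitney class of that bundle, which is zero. If $w$ is the class of the antipodal double cover, it follows that
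$$\langle w^l,[\bar{\mathcal L}]\rangle=0.\tag{10}$$

Suppose that $\mathcal L$ has the mod $2$ homology of a sphere, necessarily of dimension $l$. If $l=0$, then $\bar{\mathcal L}$ is one point, contradicting (10). If $l\ge1$, then $\mathcal L$ is connected, so $w\neq0$ on $\bar{\mathcal L}$. The Gysin sequence
$$H^i(\mathcal L;\mathbb F_2)\longrightarrow H^i(\bar{\mathcal L};\mathbb F_2)\xrightarrow{\ \cup w\ }H^{i+1}(\bar{\mathcal L};\mathbb F_2)$$
shows that multiplication by $w$ is injective for $0<i<l$. Hence $w^l\ne0$ on the connected closed $l$-manifold $\bar{\mathcal L}$, again contradicting (10). ∎

### A.4. Proofs of the results from Section 5

**Proof of Theorem 5.1.** Write $(p_1,p_2)=(dm,dn)$, so that $q=rmn-m^2-n^2$. For $1\le a\le d$, let $\mathcal D_a$ be the set of $r$-tuples of $am\times an$ matrices with $\sum_iA_iA_i^\top=p_2I$ and $\sum_iA_i^\top A_i=p_1I$. Up to scale, this is the set $\mathcal D$ of the format $(am,an;r)$. That format is admissible, with $\Delta=a^2q+1$. By Propositions 2.5 and 4.1, the indecomposable tuples of maximal rank are dense in $\mathcal D_a\ne\emptyset$, and
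$$\dim\mathcal D_a=ra^2mn-\binom{am+1}2-\binom{an+1}2+1.\tag{11}$$
By Lemma 2.2, the decomposable points of $\mathcal D=\mathcal D_d$ are the images of the maps
$$\Psi_a:\mathcal O_{p_1}\times\mathcal O_{p_2}\times\mathcal D_a\times\mathcal D_b\to\mathcal D,\qquad(P,Q,A',A'')\mapsto\big(P(A_i'\oplus A_i'')Q^\top\big)_i,$$
where $a,b\ge1$ and $a+b=d$.

(i) There are no such maps if $d=1$. If $d>1$, a point in the image of $\Psi_a$ has rank at most
$$(a^2+b^2)mn\le\big(1+(d-1)^2\big)mn=p-2(d-1)p/d^2 .$$
Conversely, suppose that $r$ is at most this number. Choose $A'\in\mathcal D_1$ and $A''\in\mathcal D_{d-1}$ of maximal rank, viewed as matrices with $r$ columns. Their ranks add up to at least $r$. After multiplying $A''$ by a suitable element of $\mathcal O_r$, their row spaces span $\mathbb R^r$. Then $A'\oplus A''$ has rank $r$.

(ii) The group $\mathcal O_{am}\times\mathcal O_{bm}\times\mathcal O_{an}\times\mathcal O_{bn}$ acts freely on each fiber of $\Psi_a$ by changing bases within the blocks. By Lemma 2.6(iii) and (11), the image of $\Psi_a$ has codimension at least
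$$\dim\mathcal D_d-\dim\mathcal D_a-\dim\mathcal D_b-ab(m^2+n^2)=2abq-1\ge2(d-1)q-1.\tag{12}$$

For equality, take $a=1$. Consider the pairs $(A',A'')$ such that both tuples are indecomposable, their sum $A$ has rank $r$, and no orthogonal change of row and column bases takes one to the other. The last condition matters only when $d=2$. It then removes a closed set of positive codimension, because $\dim\mathcal D_1=\dim(\mathcal O_m\times\mathcal O_n)+q+1$. By (i) and density, these pairs form a nonempty open subset of $\mathcal D_1\times\mathcal D_{d-1}$ of full dimension.

If symmetric matrices satisfy $U_1A_i'=A_i'U_2$ for all $i$, then pairing with $A'$ shows that $U_1$ and $U_2$ have the same normalized trace. By indecomposability, they are the same multiple of the identity. The same holds for $A''$.

Now let $\Pi_1A_i=A_i\Pi_2$ for orthogonal projections $\Pi_1,\Pi_2$, and let $E_1,E_2$ be their lower off-diagonal blocks. Then $E_1A_i'=A_i''E_2$ and $E_1^\top A_i''=A_i'E_2^\top$, so
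$$E_1^\top E_1A_i'=A_i'E_2^\top E_2,\qquad E_1E_1^\top A_i''=A_i''E_2E_2^\top .$$
Hence $E_j^\top E_j=\alpha I$ and $E_jE_j^\top=\beta I$ for $j=1,2$. If $\alpha\ne0$, the matrices $E_j/\sqrt\alpha$ are square and orthogonal, and they take $A'$ to $A''$. This was excluded. So $E_1=E_2=0$, and the diagonal blocks of each $\Pi_j$ are $0$ or $I$.

The splitting of $A$ is therefore unique up to order. Over these pairs, each fiber of $\Psi_1$ is a finite union of orbits of the group above, so (12) is attained by points of rank $r$. Passing to the quotient by $\mathcal O_r$ preserves codimension.

(iii) The cores of rank at most $r$ form a compact set. By Theorem 4.4(i), $\mathcal C^+_{\mathbf p,r}$ is compact exactly when all of them are indecomposable and of rank $r$. If $d>1$, the image of $\Psi_1$ rules this out. If $d=1$, all cores are indecomposable, so we must decide when a core of rank at most $r-1$ exists.

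Equations (1) are the likelihood equations at $K=I_p$, and they are sufficient for a maximum by the convexity of the functions $\phi_U$. So such a core exists if and only if some sample of size $r-1$ has a Kronecker MLE. For coprime $p_1,p_2$, Theorem 1.2 of [7] states that an MLE exists almost surely if $p_1^2+p_2^2-(r-1)p\le1$, and exists for no sample otherwise. This gives (iii). ∎

**Proof of Proposition 5.2.** Suppose $A\notin X^{\rm st}$. By Lemma 2.4 and its proof, there are symmetric traceless $U_1,U_2$, not both zero, such that every $e^{tU_1}A_ie^{-tU_2}$ stays bounded as $t\to\infty$. Let $W_\tau$ and $V_\tau$ be the sums of the eigenspaces of $U_1$ and $U_2$ with eigenvalues at most $\tau$. Then $A_iV_\tau\subset W_\tau$.

Let $\tau_0<\tau_1$ be the smallest and largest among the eigenvalues of $U_1$ and $U_2$. Since both traces vanish,
$$\int_{\tau_0}^{\tau_1}\Big(\frac{\dim W_\tau}{p_1}-\frac{\dim V_\tau}{p_2}\Big)d\tau=0.$$
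So for some $\tau\in(\tau_0,\tau_1)$, the dimensions $a=\dim W_\tau$ and $b=\dim V_\tau$ satisfy $a/p_1\le b/p_2$. The two subspaces are neither both zero nor both full, so $a<p_1$ and $b>0$.

Put $x=1-a/p_1$ and $y=b/p_2$. Then $x,y\ge1/p_2$ and $x+y\ge1$, which gives $xy\ge(p_2-1)/p_2^2$. For fixed subspaces, the inclusions impose $r(p_1-a)b$ independent linear conditions on $A$. Letting the subspaces vary gives a set of codimension at least
$$\begin{aligned}r(p_1-a)b-a(p_1-a)-b(p_2-b)&=rp\,xy-p_1^2x(1-x)-p_2^2y(1-y)\\&\ge(rp-p_1^2-p_2^2)\,xy .\end{aligned}$$
Thus $X\setminus X^{\rm st}$ has codimension at least $c$, and so does $\mathcal S^+_{p,r}\setminus\mathcal S^{\rm st}_{p,r}$.

The column space map factors as
$$\mathcal C^+_{\mathbf p,r}\hookrightarrow\mathcal S^{\rm st}_{p,r}\hookrightarrow\mathcal S^+_{p,r}\to\mathrm{Gr}(r,\mathbb R^p).$$
The first map is a homotopy equivalence by Proposition 2.5. The last is a bundle with contractible fibers. Lemma 2.6(iv) applies to the middle map and completes the proof. ∎
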